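# Harmonic swap spacings are order-optimal for Metropolis-coupled MCMC on regular temperature ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Metropolis-coupled MCMC with $n$ chains on a regular ladder, for example an equally spaced ladder or a geometric ladder of total ratio at most 400. If chains $i$ and $j$ are proposed for a swap with probability proportional to $1/|i-j|$, the swap step has relaxation time $O(n\log n)$, whatever the target and the current states. No state-independent choice of pairs has a smaller worst-case order. Truncated normal spacings need order at least $n^{5/3}$ in the worst case, however they are scaled. It follows that on regular ladders $O(n\log n\log(1/\varepsilon))$ ordinary swap proposals per iteration give a fraction $1-\varepsilon$ of the spectral gap of infinite swapping. Some condition on the ladder is necessary.

## 1 Algorithm

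We wish to simulate from a positive, possibly multimodal density $\pi$. The Metropolis-coupled algorithm ($MC^3$) of Geyer (1991) [2] runs chains at several temperatures and lets them exchange states. A basic question is how far apart two exchanging temperatures should be. For targets with iid components, Atchadé et al. (2011) [3] maximized the expected squared jumping distance (ESJD) over a fixed spacing and obtained the acceptance rate 0.234. The note [1] proposed a random, truncated normal spacing ($RMC^3$) and arrived at 0.439. It observed that randomization lowers the best ESJD slightly but makes it much less sensitive to the scale, and it suggested that exploration improves.

The ESJD of one swap cannot settle that suggestion. Here we fix the ladder, randomize the distance between the exchanging chains, and use the spectral gap to identify a law for this distance that is optimal up to a constant factor.

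Fix inverse temperatures $0\le\beta_1<\dots<\beta_n=1$, $n\ge2$, with each $\pi^{\beta_j}$ integrable. Let $\Pi$ be the product of the normalized densities $\pi^{\beta_j}$. We call $1,\dots,n$ *levels* and put $u_i=\beta_{i+1}-\beta_i$. The ladder is **regular** if
$$|\log(u_{i+1}/u_i)|\le \frac{6}{n-1}\qquad(1\le i\le n-2).$$
Equally spaced ladders are regular. So are geometric ladders with $\beta_n/\beta_1\le e^6\approx403$.

The algorithm has two kinds of step.

- Normal iteration step
- Temperature swap step

In the **first step** we apply any $\Pi$-reversible kernel $K$. For instance, each chain may make a random walk Metropolis move or a symmetric additive TMCMC move (Dutta and Bhattacharya (2014) [4]).

In the **second step** we make a Poisson number of proposals, with mean $N$. Each draws a pair $i<j$ from a law $p=(p_{ij})$ that does not depend on the states, and exchanges $x_i$ and $x_j$ with probability
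$$\min\left\{1,\ \big(\pi(x_i)/\pi(x_j)\big)^{\beta_j-\beta_i}\right\}.$$
If $M_p$ is the kernel of one proposal, this step has kernel $S_p=e^{-N(I-M_p)}$. It needs no new evaluations of $\pi$. One full iteration is $KS_pK$.

The second step only permutes the states. Give them *labels* $1,\dots,n$, let $y_a$ be the log-density of the state labelled $a$, and let $\sigma_j$ be the label at level $j$. The proposals form a reversible chain on permutations with stationary law
$$\mu(\sigma)\propto\exp\Big(\sum_j\beta_jy_{\sigma_j}\Big).\tag{1}$$
Write $\gamma(p,y)$ for one minus its second largest eigenvalue. The efficiency that $p$ guarantees per proposal is
$$\gamma(p)=\inf_{y\in\mathbb R^n}\gamma(p,y).$$

The ideal second step draws $\sigma$ exactly from (1). This is the infinite swapping step of Dupuis et al. (2012) [5]. Its kernel $P$ is the orthogonal projection of $L^2(\Pi)$ onto the symmetric functions. Every positive semidefinite reversible kernel $S$ that only permutes the states satisfies $S-P=(I-P)S(I-P)\ge0$. Hence none gives a larger spectral gap or a smaller asymptotic variance than $P$. The direct formula for $P$ has $n!$ terms. For this reason [5] introduced partial infinite swapping, while Chodera and Shirts (2011) [6] used many swaps between uniformly chosen pairs.

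The closest rigorous results are the following. On an equally spaced ladder, (1) belongs to the class in the gap conjecture of Fill (2003) [7]. Greaves and Zhu (2026) [8] proved that conjecture, which shows that adjacent swaps have $\gamma(p)$ of order $n^{-3}$. For constant $y$, the theorem of Caputo et al. (2010) [9] reduces any $p$ to a single random walk. At the other extreme, where swaps only sort, Olesker-Taylor (2025) [10] introduced the **harmonic law**
$$p^{\rm h}_{ij}=\frac1{Z_n(j-i)},\qquad Z_n=\sum_{i<j}\frac1{j-i}\le n\log n,$$
and proved that it sorts in order $n\log^2n$ comparisons. We show that on a regular ladder this law works simultaneously for all $y$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) On every regular ladder, $\gamma(p^{\rm h})\ge c_0/(n\log n)$.*

*(b) On every ladder and for every $p$, $\gamma(p)\le C_0/(n\log n)$. For truncated normal spacings, $p_{ij}\propto e^{-(j-i)^2/2s^2}$, one has $\gamma(p)\le C_0n^{-5/3}$ for every $s>0$.*

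*(c) For every even $n\ge4$ there is a ladder on which $\gamma(p)\le9/n^2$ for every $p$.*

*(d) Let the ladder be regular, $0<\varepsilon<1$, and $N\ge c_0^{-1}n\log n\log(1/\varepsilon)$. Put $T=KS_{p^{\rm h}}K$ and $T_\infty=KPK$. For every target and every $\Pi$-reversible $K$, we have $\|S_{p^{\rm h}}-P\|\le\varepsilon$ on $L^2(\Pi)$, and*
$$\operatorname{Gap}(T)\ge(1-\varepsilon)\operatorname{Gap}(T_\infty),\qquad v(F,T)+\operatorname{Var}_\Pi F\le\frac{v(F,T_\infty)+\operatorname{Var}_\Pi F}{1-\varepsilon},$$
*where $v(F,\cdot)$ is the asymptotic variance of $F\in L^2(\Pi)$. Conversely, for any continuous positive density on $\mathbb R^d$, any ladder and any $p$, the bound $\|S_p-P\|\le\varepsilon$ requires $N\ge C_0^{-1}n\log n\log(1/\varepsilon)$.*

## 2 Proof of the main theorem

Throughout, $C,C_1$ and $c_1,c_2$ denote positive absolute constants, and $C$ may change from line to line. Inner products are in $L^2(\mu)$ until Step 5. Let $\sigma^{ij}$ be $\sigma$ with entries $i,j$ exchanged. Define the orthogonal projections
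$$Q_{ij}f=f-E(f\mid\sigma_k,\ k\ne i,j),$$
and put
$$D_{ij}(f)=\|Q_{ij}f\|^2=\sum_{\{\sigma,\sigma^{ij}\}}\frac{\mu(\sigma)\mu(\sigma^{ij})}{\mu(\sigma)+\mu(\sigma^{ij})}\big(f(\sigma)-f(\sigma^{ij})\big)^2 .$$
The Metropolis Dirichlet form is at least $\sum p_{ij}D_{ij}$. Part (a) therefore follows once we prove, for regular ladders and all $y$ and $f$,
$$\operatorname{Var}_\mu f\le C\sum_{i<j}\frac{D_{ij}(f)}{j-i}.\tag{2}$$

Rescaling $\beta$ and $y$ in opposite directions, we may assume $e^{-6}\le u_i\le1$. We may also assume that $n$ exceeds a large absolute constant. Indeed, bubble sort joins each $\sigma$ to one fixed sorted permutation by at most $n^2$ adjacent swaps, none of which decreases $\mu$. Cauchy–Schwarz along these paths gives $\operatorname{Var}_\mu f\le2n^2n!\sum_iD_{i,i+1}(f)$.

Step 1 proves (2) on blocks whose log-densities are nearly equal. Steps 2–4 split an arbitrary function into pieces that live on such blocks. The blocks depend on $\sigma$ and may have very different lengths.

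### Step 1. Blocks with nearly equal log-densities

**Lemma 1.** *There is an absolute $\delta\in(0,1)$ such that (2) holds, with an absolute constant, on any $m\ge2$ levels with spacings in $[e^{-6},1]$, provided $\sum_{a<b}(y_a-y_b)^2\le\delta^2$.*

The proof combines the reduction to triples of Caputo (2008) [11] with successive conditioning in the manner of Lu and Yau (1993) [12].

*Proof.* For the uniform law on three levels, $Q_{12}+Q_{13}+Q_{23}$ has a simple eigenvalue $0$, and its other eigenvalues are $3/2$ and $3$. By continuity, fix $\eta\in(0,1)$ such that its nonzero eigenvalues are at least $5/4$ whenever every swap changes the weight by a factor in $[e^{-2\eta},e^{2\eta}]$. We choose $\delta\le\eta/200$ last. The constants in this proof do not depend on it.

Center $y$, so that $\sum y_a^2\le\delta^2/m$ and hence $\sum|y_a|\le\delta$. Number the labels so that $|y_1|\ge|y_2|\ge\cdots$, and set
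$$s_a=\min\{m,\lfloor\eta/|y_a|\rfloor\},$$
with $s_a=m$ if $y_a=0$. Let $1,\dots,k$ be the labels with $s_a<m$. Since $a|y_a|\le\delta$, these labels satisfy
$$\frac{\eta}{2s_a}\le|y_a|\le\frac\eta{s_a},\qquad a\le\frac{s_a}{100},\qquad\sum_{a\le k}\frac1{s_a}\le\frac{2\delta}\eta .\tag{3}$$

If labels $a<b$ occupy levels $i,j$, put $r_{ij}(\sigma)=s_a^{-1}\mathbf 1\{|i-j|\le s_a\}$. Then
$$r_{ij}\le\frac1{|i-j|},\qquad\sum_{j\ne i}r_{ij}\le4 .\tag{4}$$
In the sum, labels larger than $\sigma_i$ contribute at most 2, and smaller labels at most $1+2\delta/\eta$. A swap with $r_{ij}>0$ changes the weight by a factor in $[e^{-2\eta},e^{2\eta}]$.

A *stage $c$ law* is $\mu$ conditioned on the levels of labels $1,\dots,c$. Call the remaining levels *free*. Let $\Gamma_c$ be the least constant such that every stage $c$ law $\nu$ satisfies
$$\operatorname{Var}_\nu f\le\Gamma_c\,\mathcal E_\nu(f),\qquad\mathcal E_\nu(f)=E_\nu\sum_{i<j\text{ free}}r_{ij}(\sigma)\big(f(\sigma^{ij})-f(\sigma)\big)^2 .$$
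Since $\mathcal E_\mu\le C\sum D_{ij}/(j-i)$, it suffices to bound $\Gamma_0$.

*The last stage.* At stage $k$ there are $m'=m-k\ge0.99m$ free levels, and $r_{ij}=1/m$ for all free pairs. Let $A$ be the sum of the $Q_{ij}$ over free pairs, and $A_\Delta$ the sum within a free triple $\Delta$. Projections for disjoint pairs commute, so their products are positive semidefinite. Therefore
$$A^2\ge\sum_\Delta A_\Delta^2-(m'-3)A\ge\Big(\tfrac54(m'-2)-(m'-3)\Big)A\ge\frac{m'}4A .$$
The kernel of $A$ consists of the constants, and $E_\nu(Q_{ij}f)^2\le\frac14E_\nu(f(\sigma^{ij})-f(\sigma))^2$. Thus $\Gamma_k\le2$.

*The level of one label.* Let $1\le c\le k$, let $\nu$ be a stage $c-1$ law, and write $s=s_c$. By reflection, assume $y_c>0$. Let $q(j)$ be the probability that $c$ is at level $j$, and let $\nu_j$ be the corresponding conditional law. All levels below are free for $\nu$. For $0<|i-j|\le s$, swapping gives
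$$\frac{q(i)}{q(j)}=E_{\nu_j}e^{(\beta_i-\beta_j)(y_c-y_{\sigma_i})}\in[e^{-2\eta},e^{2\eta}].\tag{5}$$

Under $\nu_j$, a label at $i$ can be swapped to any of at least $s/2$ available levels within distance $s$, changing the weight by a bounded factor. Hence $\nu_j(\sigma_i=a)\le C/s$ for every $a$. By (3), for small $\delta$,
$$E_{\nu_j}|y_{\sigma_i}|\le C\delta/s\le y_c/2 .$$
Jensen's inequality in (5) now shows that $q$ grows by a factor at least $\exp(e^{-6}\eta/4s)$ from each free level to the next.

We claim that every function $F$ on the free levels satisfies
$$\operatorname{Var}_qF\le\frac Cs\sum_{0<|i-j|\le s}q(j)\big(F(i)-F(j)\big)^2.\tag{6}$$
Split the free levels into consecutive groups of sizes in $[w,2w)$, where $w=\lfloor s/5\rfloor$. By (3), two consecutive groups together have diameter at most $s$. Let $q_l$, $F_l$ and $V_l$ be the mass, conditional mean and conditional variance of group $l$. The growth of $q$ gives $q_l\le Ce^{-c_1(l'-l)}q_{l'}$ for $l\le l'$. Also
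$$(F_l-F_{\rm last})^2\le C\sum_{l'\ge l}e^{c_1(l'-l)/2}(F_{l'}-F_{l'+1})^2 .$$
Summing with weights $q_l$ yields
$$\operatorname{Var}_qF\le\sum_lq_lV_l+C\sum_lq_l(F_l-F_{l+1})^2 .$$
By (5), each level has conditional probability at most $C/s$ in its group. Write $V_l$ as a double sum and apply Jensen's inequality to $F_l-F_{l+1}$. This proves (6).

*The recursion.* Take $F(j)=E_{\nu_j}f$ and fix $j$. The image of $\nu_i$ under the swap of $i$ and $j$ has density $h_i(\sigma_i)$ with respect to $\nu_j$, where
$$h_i(a)=\frac{q(j)}{q(i)}e^{(\beta_i-\beta_j)(y_c-y_a)}\le e^{4\eta}.$$
Thus
$$F(i)-F(j)=E_{\nu_j}\big[h_i(\sigma_i)(f(\sigma^{ij})-f(\sigma))\big]+\operatorname{Cov}_{\nu_j}\big(f,h_i(\sigma_i)\big).$$
In (6), the first terms contribute at most $C\mathcal E'(f)$, where $\mathcal E'$ is the part of $\mathcal E_\nu$ that comes from swaps moving $c$.

For the second terms, (4) and the definition of $\Gamma_c$ give, for all real $\theta_i$,
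$$\operatorname{Var}_{\nu_j}\Big(\sum_i\theta_ih_i(\sigma_i)\Big)\le C\Gamma_c\sum_i\theta_i^2 .$$
By duality, $\sum_i\operatorname{Cov}_{\nu_j}(f,h_i(\sigma_i))^2\le C\Gamma_c\operatorname{Var}_{\nu_j}f$. Consequently, for an absolute $C_1\ge2$,
$$\operatorname{Var}_\nu f\le\Big(1+\frac{C_1\Gamma_c}{s_c}\Big)\sum_jq(j)\operatorname{Var}_{\nu_j}f+C_1\mathcal E'(f).$$
Since $\mathcal E_\nu=\mathcal E'+\sum_jq(j)\mathcal E_{\nu_j}$, we obtain
$$\Gamma_{c-1}\le\max\{C_1,\ (1+C_1\Gamma_c/s_c)\Gamma_c\}.$$
Require also $4C_1^2\delta/\eta\le\log2$. Downward induction and (3) then give
$$\Gamma_c\le C_1\exp\Big(2C_1^2\sum_{c<a\le k}s_a^{-1}\Big)\le2C_1.\qquad\square$$

From now on $\delta$ is fixed.

### Step 2. Three adjacent levels

Write $Q_i=Q_{i,i+1}$ and $L=\sum_iQ_i$. Greaves and Zhu [8] bound the gap by expanding a squared norm such as $\|Lf\|^2$ and using Fill's computation for three levels. We use the same expansion, allow unequal spacings, and keep the nonnegative remainders.

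An *edge of type $i$* is a pair $e=\{\sigma,\sigma'\}$ with $\sigma'=\sigma^{i,i+1}$. Write $i_e=i$. Taking $\sigma$ to be the even permutation, put
$$\varphi_e=\Big(\frac{\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}\Big)^{1/2}\Big(\frac{\mathbf 1_\sigma}{\mu(\sigma)}-\frac{\mathbf 1_{\sigma'}}{\mu(\sigma')}\Big).$$
The $\varphi_e$ of type $i$ form an orthonormal basis of the range of $Q_i$. For a function $\xi$ on edges, set $\partial\xi=\sum_e\xi_e\varphi_e$. Fix $f$ and put $\omega_e=\langle f,\varphi_e\rangle$, so that $Lf=\partial\omega$.

A *hexagon* $H$ consists of the six permutations that have given entries outside three levels $i,i+1,i+2$. Call its three labels $1,2,3$, and define
$$v_H=\min\{1,\ (y_1-y_2)^2+(y_2-y_3)^2+(y_3-y_1)^2\}.$$
It has three edges $e_c$ of type $i$ and three edges $e'_c$ of type $i+1$, indexed by the label $c$ that does not move. Let $G_{ca}=\langle\varphi_{e_c},\varphi_{e'_a}\rangle$. The diagonal of $G$ is zero. For $\{a,b,c\}=\{1,2,3\}$, the edges $e_c$ and $e'_a$ share the arrangement $abc$, and
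$$G_{ca}=\tfrac12\sqrt{(1+s_{ab})(1+s'_{bc})},\qquad s_{ab}=\tanh\frac{u_i(y_a-y_b)}2,\quad s'_{ab}=\tanh\frac{u_{i+1}(y_a-y_b)}2 .$$

The two triples of vectors together span the five-dimensional space of mean-zero functions on $H$. Their spans therefore meet in a line, and $G$ has singular values $1>\rho_+\ge\rho_-$. Put
$$\lambda=\frac{2.4}{(n-1)^2},\qquad G_0=\tfrac12(\mathbf 1\mathbf 1^{\top}-I).$$

**Lemma 2.** *For $n$ larger than an absolute constant, every hexagon satisfies*
$$\rho_+\le\tfrac12+\lambda-c_2v_H,\qquad\|G-G_0\|^2\le Cv_H .$$

*Proof.* The second bound is immediate from the formula for $G$. For the first, put $\kappa=\log(u_{i+1}/u_i)$, so that $\kappa^2/15\le\lambda$. With indices modulo 3, let
$$t_k=u_i(y_k-y_{k+1}),\qquad s_k=\tanh(t_k/2),\qquad s_k'=\tanh(e^\kappa t_k/2).$$
Because $\sum t_k=0$, we have $\prod(1+s_k)=\prod(1-s_k)$, and likewise for $s'$. Computing the Frobenius norm and the determinant of $G$ gives
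$$\rho_+^2+\rho_-^2=\frac12+\frac14\sum_{k\ne l}s_ks'_l,\qquad\rho_+\rho_-=\frac14\prod_k\big[(1-s_k^2)(1-s_k'^2)\big]^{1/4}.\tag{7}$$

Hence $\Psi=(\rho_+-\rho_-)^2$ is a nonnegative analytic function of $\kappa$ and of $t$ in the plane $\sum t_k=0$. It vanishes at $\kappa=0$, since
$$\prod_k(1-s_k^2)^{1/2}=\tfrac12\Big[\prod_k(1+s_k)+\prod_k(1-s_k)\Big]=1+\sum_{k<l}s_ks_l .$$
So $\Psi/\kappa^2$ is analytic. By (7), the Taylor expansion of $\Psi$ in $t$ starts with $(e^\kappa-1)^2|t|^2/32$. Write $z=|t|/\sqrt{32}$. As $(t,\kappa)\to0$,
$$\Psi=(1+o(1))\kappa^2z^2,\qquad\rho_+\rho_-=\tfrac14-(1+o(1))z^2,$$
and therefore
$$\rho_+=\sqrt{\rho_+\rho_-+\Psi/4}+\tfrac12\sqrt\Psi=\tfrac12-(1+o(1))z^2+(1+o(1))\tfrac12|\kappa|z .$$
Since $2\sqrt{0.99/15}>1/2$, there is an absolute $t_0>0$ such that $\rho_+\le\frac12+\kappa^2/15-z^2/100$ whenever $|t|,|\kappa|\le t_0$. As $v_H\le Cz^2$, this settles the case $|t|\le t_0$.

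For $|t|\ge t_0$ and $\kappa=0$, the value $\rho_+=\frac12\prod(1-s_k^2)^{1/4}$ is at most an absolute constant smaller than $\frac12$. As $\kappa\to0$, $s'\to s$ uniformly in $t$, so $G$ and its singular values converge uniformly. Since $v_H\le1$, the bound follows for large $n$. $\square$

On a hexagon, $Q_if$ and $Q_{i+1}f$ have the same component along the common line. The cosine between their remaining components is at most $\rho_+$ in absolute value. Summing over hexagons,
$$\langle Q_if,Q_{i+1}f\rangle\ge-(\tfrac12+\lambda)\|Q_if\|\,\|Q_{i+1}f\| .$$
For $|i-j|\ge2$ the projections commute, so $\langle Q_if,Q_jf\rangle\ge0$. The path with $n-1$ vertices has largest adjacency eigenvalue $2\cos(\pi/n)$. Since $\pi^2/2>4.8$, for large $n$ we get
$$\|Lf\|^2\ge\big(1-(1+2\lambda)\cos(\pi/n)\big)\sum_e\omega_e^2\ge\frac1{10n^2}\sum_e\omega_e^2 .\tag{8}$$

We now record the remainders. A *square* $\square$ is an orbit of the swaps of types $i$ and $j$, where $j\ge i+2$. On a square, $Q_iQ_j$ is the projection onto one unit vector $\varphi_\square$. Let $\zeta_\square(\xi)$ be the sum of $\xi_e\langle\varphi_e,\varphi_\square\rangle$ over its two edges of type $i$. Define $\zeta'_\square(\xi)$ in the same way for type $j$. Then
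$$\zeta_\square(\omega)=\zeta'_\square(\omega)=\langle f,\varphi_\square\rangle .$$
Let $\xi_H\in\mathbb R^6$ be the restriction of $\xi$ to the edges of $H$. Expanding the norm gives, for every $\xi$,
$$\|\partial\xi\|^2=\frac12\sum_{i_e\in\{1,n-1\}}\xi_e^2+\sum_H\xi_H^\top B_H\xi_H+2\sum_\square\zeta_\square(\xi)\zeta'_\square(\xi),\qquad B_H=\begin{pmatrix}I/2&G\\G^\top&I/2\end{pmatrix}.\tag{9}$$
Put $R_H=\omega_H^\top B_H\omega_H+2\lambda|\omega_H|^2$. Each edge lies in at most two hexagons, so (8) and (9) give
$$\frac12\sum_{i_e\in\{1,n-1\}}\omega_e^2+\sum_HR_H+2\sum_\square\zeta_\square(\omega)^2\le C\|Lf\|^2 .\tag{10}$$

**Lemma 3.** *Write $\omega_H=(\alpha,\alpha')$ according to edge type. Then*
$$v_H|\omega_H|^2+|B_H\omega_H|^2+|\alpha-\alpha'|^2\le CR_H .$$

*Proof.* Restrict $f$ to $H$ and let $A=Q_i+Q_{i+1}$ there. Then
$$|\omega_H|^2=\langle f,Af\rangle,\qquad R_H=\langle f,A(A-\tfrac12+2\lambda)f\rangle,\qquad|B_H\omega_H|^2=\langle f,A(A-\tfrac12)^2f\rangle .$$
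The nonzero eigenvalues of $A$ are those of the Gram matrix $B_H+I/2$, namely $2$, $1\pm\rho_+$ and $1\pm\rho_-$. By Lemma 2, each such eigenvalue $a$ satisfies
$$a-\tfrac12+2\lambda\ge\max\{c_2v_H,\ |a-\tfrac12|\},\qquad|a-\tfrac12|\le\tfrac32 .$$
This bounds the first two terms.

If $G$ is replaced by $G_0$, the difference of the two halves of $B_H\omega_H$ becomes $(I-\frac12\mathbf 1\mathbf 1^\top)(\alpha-\alpha')$. This matrix has eigenvalues $1,1,-\frac12$. Hence
$$|\alpha-\alpha'|^2\le C|B_H\omega_H|^2+C\|G-G_0\|^2|\omega_H|^2\le CR_H .\qquad\square$$

### Step 3. A local length scale

Call an integer interval $J$ *flat* for $\sigma$ if
$$J\subset[1,n]\qquad\text{and}\qquad\sum_{j<k,\ j,k\in J}(y_{\sigma_j}-y_{\sigma_k})^2\le\delta^2 .$$
Subintervals of flat intervals are flat. For an edge $e$ of type $i$, let $\ell_e$ be the least integer $r\ge1$ for which $[i-r+1,i+r]$ is not flat. Both endpoints of $e$ give the same value. We need two properties.

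**(P1)** *Within a hexagon, the values of $\ell$ differ by at most 3.*

Indeed, for two of its edges that share an endpoint, the window of radius $r$ of either lies in the window of radius $r+1$ of the other.

**(P2)** *Let $e,e'$ be opposite edges of a square, of type $i$, and let $j$ be the type of the other two edges. Then $|\ell_e-\ell_{e'}|\le1$, and $\ell_{e'}>\ell_e$ is possible only if $j=i\pm\ell_e$.*

Indeed, the swap of type $j$ changes the set of labels in the window of radius $r$ only if $j=i\pm r$. Even then, those labels stay in the window of radius $r+1$.

The next lemma replaces $n$ in (8) by the local scale. It is a Hardy inequality in the spirit of the Fefferman–Phong uncertainty principle [13].

**Lemma 4.** $\displaystyle\sum_e\omega_e^2/\ell_e^2\le C\|Lf\|^2$.

*Proof.* Fix an unordered pair of labels $\{a,b\}$ and an ordering $d_1,\dots,d_{n-2}$ of the other labels. For $1\le i\le n-1$, let $e_i$ be the edge in which $a,b$ occupy levels $i,i+1$ and the other labels appear in the given order. Call $(e_i)$ a *track*. The tracks partition the edges.

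The edges $e_k$ and $e_{k+1}$ lie in a hexagon $H_k$ with labels $a,b,d_k$, and both have index $d_k$ there. Put
$$x_k=\omega_{e_k},\qquad\ell_k=\ell_{e_k},\qquad v_k=v_{H_k},\qquad E_k=(x_{k+1}-x_k)^2+v_kx_k^2 ,$$
where $x_k=0$ outside $[1,n-1]$ and $v_k=0$ outside $[1,n-2]$. By Lemma 3 and (10), the sum of $\sum_kE_k$ over all tracks is at most $C\|Lf\|^2$. It remains to show that $\sum x_i^2/\ell_i^2\le C\sum E_k$ on each track.

Let $W_i=[i-\ell_i,i+\ell_i-1]$. We first show that
$$x_i^2\le C\ell_i\sum_{k\in W_i}E_k.\tag{11}$$
Write $r=\ell_i$ and $J=[i-r+1,i+r]$. If $J\not\subset[1,n]$, then $x_{i-r}=0$ or $x_{i+r}=0$, and (11) follows from Cauchy–Schwarz.

Otherwise, as $J$ is not flat, $\delta^2<2r\sum_{j\in J}(y_{\sigma_j}-y_a)^2$ for $\sigma\in e_i$. Each label in $J$ other than $a,b$ is some $d_k$ with $k\in W_i$, and $W_i$ meets $[1,n-2]$. Hence $\sum_{k\in W_i}v_k\ge\delta^2/2r$. For $k\in W_i$ we have
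$$x_i^2\le2x_k^2+2r\sum_{j\in W_i}E_j .$$
Averaging over $k$ with weights proportional to $v_k$ proves (11).

Now go through the windows $W_i$ in increasing order of length, keeping each one that is disjoint from those already kept. Every $W_k$ meets a kept $W_i$ with $\ell_i\le\ell_k$, and then $|k-i|\le2\ell_k$. Let $m_k$ be the centered Hardy–Littlewood maximal function of $j\mapsto|x_{j+1}-x_j|$, evaluated at $k$. We have $|x_k-x_i|\le5\ell_km_k$, so
$$\frac{x_k^2}{\ell_k^2}\le50\,m_k^2+\frac{18\,x_i^2}{(|k-i|+\ell_i)^2}.$$
The maximal operator is bounded on $\ell^2(\mathbb Z)$. Summing over $k$, then using (11) and the disjointness of the kept windows, gives
$$\sum_k\frac{x_k^2}{\ell_k^2}\le C\sum_kE_k+C\sum_{i\text{ kept}}\frac{x_i^2}{\ell_i}\le C\sum_kE_k .\qquad\square$$

### Step 4. Cutting into flat blocks

We use a partition of unity, as in the IMS localization of Schrödinger operators (see Simon (1983) [14]). For $h\in\{1,2,4,\dots\}$ and $t\in\mathbb Z$, define the integer intervals
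$$J=[(t-1)h+1,(t+1)h],\qquad J'=[(t-2)h,(t+2)h],\qquad J''=[(t-33)h,(t+33)h].$$
Sums over $J$ run over all such $h,t$. Let $\Omega_J$ be the event that $J'$ is flat and $J''$ is not. Permuting the labels inside $J$ does not affect this event.

For every $\sigma$ and every level $j$,
$$\#\{J:\ j\in J,\ \sigma\in\Omega_J\}\le12 .\tag{12}$$
Indeed, if two such intervals had $h_2\ge34h_1$, then $J_1''\subset J_2'$, which is impossible. So at most six values of $h$ occur, each with at most two values of $t$.

With $\Lambda(x)=\max\{0,1-|x|\}$, put
$$\chi_J(e)=\Lambda\Big(\log_2\frac{\ell_e}{16h}\Big)\,\Lambda\Big(\frac{i_e}h-t\Big).$$
For each $e$, at most four of these numbers are nonzero. Their sum is at most 1, and it equals 1 if $\ell_e\ge16$.

If $\chi_J(e)\ne0$, then $i_e,i_e+1\in J$ and $8h<\ell_e<32h$. The window of $e$ of radius $8h$ is then flat and contains $J'$. Its window of radius $32h$ is not flat and lies in $J''$. So both endpoints of $e$ belong to $\Omega_J$.

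Since $\Lambda$ is Lipschitz, (P1) and (P2) give
$$\sum_J\big(\chi_J(e)-\chi_J(e')\big)^2\le C/\ell_e^2\tag{13}$$
whenever $e,e'$ lie in one hexagon or are opposite edges of a square.

**Lemma 5.** *The functions $g_J=\partial(\chi_J\omega)$ satisfy $\sum_J\|g_J\|^2\le C\|Lf\|^2$.*

*Proof.* Apply (9) to $\xi=\chi_J\omega$ and sum over $J$. The boundary terms are bounded by (10), because $\sum_J\chi_J^2\le1$.

In a hexagon, choose an edge $e_0$ and write $\xi_H=\chi_J(e_0)\omega_H+\tilde\xi$. Using $\|B_H\|\le3/2$ and Lemma 3,
$$\xi_H^\top B_H\xi_H\le\chi_J(e_0)^2\big(R_H+|B_H\omega_H|^2\big)+C|\tilde\xi|^2\le C\chi_J(e_0)^2R_H+C|\tilde\xi|^2 .$$
By (13), the sum over $J$ is at most $CR_H+C\sum_{e\subset H}\omega_e^2/\ell_e^2$.

For a square, use $2\zeta\zeta'\le\zeta^2+\zeta'^2$. Name the two edges in $\zeta_\square$ so that $\ell_e\le\ell_{e'}$. Then
$$\zeta_\square(\chi_J\omega)=\chi_J(e')\zeta_\square(\omega)+\big(\chi_J(e)-\chi_J(e')\big)\,\omega_e\langle\varphi_e,\varphi_\square\rangle .$$
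The last term vanishes when $\ell_e=\ell_{e'}$. Hence
$$\sum_J\zeta_\square(\chi_J\omega)^2\le2\zeta_\square(\omega)^2+C\,\mathbf 1\{\ell_e<\ell_{e'}\}\,\omega_e^2/\ell_e^2 .$$
The same holds for $\zeta'_\square$. An edge lies in about $n$ squares, but by (P2) it is charged in at most two of them. Summing everything and applying (10) and Lemma 4 completes the proof. $\square$

*Proof of (a).* Let $g$ have mean zero. The kernel of $L$ consists of the constants, so $g=Lf$ for some $f$. With $\omega$ and $g_J$ built from this $f$,
$$\|g\|^2=\sum_J\langle g,g_J\rangle+\sum_{e:\ \ell_e<16}\Big(1-\sum_J\chi_J(e)\Big)\omega_e\langle g,\varphi_e\rangle .$$
Each $g_J$ vanishes outside $\Omega_J$ and has conditional mean zero given the labels outside $J$. Write $\operatorname{Var}_J$ for the corresponding conditional variance. Cauchy–Schwarz and Lemmas 4 and 5 give
$$\|g\|^2\le C\|g\|\Big(\sum_JE\big[\mathbf 1_{\Omega_J}\operatorname{Var}_Jg\big]+\sum_iD_{i,i+1}(g)\Big)^{1/2}.$$
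On $\Omega_J$ the interval $J$ is flat, so Lemma 1 applies to the conditional law in $J$. Together with (12), it yields
$$\sum_JE\big[\mathbf 1_{\Omega_J}\operatorname{Var}_Jg\big]\le C\sum_{i<j}\frac1{j-i}E\Big[(Q_{ij}g)^2\sum_{J\ni i,j}\mathbf 1_{\Omega_J}\Big]\le C\sum_{i<j}\frac{D_{ij}(g)}{j-i}.$$
This proves (2), and hence (a). $\square$

### Step 5. Optimality and the full algorithm

*Proof of (b).* Fix an interval $J$ of $r\ge2$ levels. Give $r$ labels the value 0. Give distinct negative values to as many labels as there are levels to the left of $J$, and distinct positive values to the rest. Multiply $y$ by a factor tending to infinity. Then $\mu$ converges to the uniform law on the arrangements of the zero labels in $J$, with all other labels sorted.

Let $f$ be the level of one zero label. Its limiting variance is $(r^2-1)/12\ge r^2/16$. Its limiting Dirichlet form is $r^{-1}\sum_{i<j\text{ in }J}p_{ij}(j-i)^2$. Let $D=j-i$ be the distance of a pair drawn from $p$. Summing the resulting bounds over $\lfloor n/r\rfloor\ge n/2r$ disjoint intervals gives
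$$\gamma(p)\le\frac{32}n\,E\big[(D/r)^2\,\mathbf 1\{D<r\}\big],\qquad2\le r\le n.\tag{14}$$
Sum (14) over $r=2,4,\dots,2^{\lfloor\log_2n\rfloor}$. For each $D$, the sum of $(D/r)^2$ over those $r>D$ is at most $4/3$. Therefore
$$\gamma(p)\le\frac{43}{n\lfloor\log_2n\rfloor}.$$

For truncated normal spacings, $\Pr(D=k)\propto(n-k)e^{-k^2/2s^2}$. If $s\le n^{2/3}$, then $ED^2\le Cn^{4/3}$, and we use (14) with $r=n$. If $s>n^{2/3}$, then $\Pr(D=1)\le Cn^{-2/3}$, and we use $r=2$. In both cases $\gamma(p)\le Cn^{-5/3}$. $\square$

*Proof of (c).* Let $n=2k$. Start from the degenerate ladder with $k$ values equal to $\frac12$ and $k$ values equal to 1. Take $k-1$ labels with $y=-t$, two with $y=0$, and $k-1$ with $y=t$. As $t\to\infty$, $\mu$ converges to the uniform law on the arrangements that have all negative labels in the first half, all positive labels in the second half, and one zero label in each half.

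Let $f$ indicate that a specified zero label is in the first half. In the limit its variance is $1/4$, and it changes only when the two zero labels are exchanged. They occupy a given pair of levels with probability at most $k^{-2}$. So the Dirichlet form of each single pair is at most $8n^{-2}\operatorname{Var}f$ in the limit.

Choose $t$ large, and then perturb the ladder to make it strictly increasing. By continuity, every pair has Dirichlet form at most $9n^{-2}\operatorname{Var}f$. Averaging over any $p$ proves (c). $\square$

*Proof of (d).* For $F\in L^2(\Pi)$ and a state $x$, put $f_x(\sigma)=F(x_{\sigma_1},\dots,x_{\sigma_n})$ and $y_a=\log\pi(x_a)$. Integrated against $\Pi$, the variance of $f_x$ becomes $\langle F,(I-P)F\rangle$ and its Dirichlet form becomes $\langle F,(I-M_p)F\rangle$. Thus $I-M_p\ge\gamma(p)(I-P)$. Since $M_pP=PM_p=P$,
$$0\le S_p-P\le e^{-N\gamma(p)}(I-P).$$
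For the harmonic law and the stated $N$, part (a) gives $e^{-N\gamma(p^{\rm h})}\le\varepsilon$. Hence $\|S_{p^{\rm h}}-P\|\le\varepsilon$, and
$$I-T=(I-K^2)+K(I-S_{p^{\rm h}})K\ge(1-\varepsilon)(I-T_\infty).$$
This gives the comparison of gaps. The comparison of variances follows from the variational formula for a reversible kernel and a mean-zero $F$:
$$v(F,T)+\operatorname{Var}_\Pi F=2\sup_U\big\{2\langle F,U\rangle-\langle U,(I-T)U\rangle\big\}.$$

For the converse, let $\pi$ be a continuous positive density on $\mathbb R^d$. The range of $\log\pi$ is an interval unbounded below. So every $y$ with distinct entries equals $(\log\pi(x_a))_a$, up to an additive constant, for some distinct points $x_a$. Take small disjoint balls $O_a$ around these points, and let $f$ be an eigenfunction for $\gamma(p,y)$. Set $F=f(\sigma)$ on $O_{\sigma_1}\times\dots\times O_{\sigma_n}$ for each $\sigma$, and $F=0$ elsewhere.

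As the balls shrink, the Rayleigh quotient of $F-PF$ for $I-M_p$ tends to $\gamma(p,y)$. Since $\gamma(p,y)$ is continuous in $y$, the bottom of the spectrum of $I-M_p$ on $\ker P$ is exactly $\gamma(p)$. Hence $\|S_p-P\|=e^{-N\gamma(p)}$, and part (b) completes the proof. $\square$

Inequality (14) explains why the spacing should be random. To be efficient for every configuration, a law must put mass near every dyadic distance. A fixed spacing serves one scale, and a truncated normal law gives too little mass to scales far from its own. The harmonic law gives comparable mass to each dyadic scale up to $n/2$ and has no parameter to tune.

Since $T$ is positive semidefinite, part (d) also applies away from stationarity. From any initial law with a square-integrable density, the $L^2(\Pi)$ distance of that density from 1 contracts in each iteration by a factor of at most $1-(1-\varepsilon)\operatorname{Gap}(T_\infty)$.

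The theorem has some limits. Optimality is up to an absolute constant, which we have not tried to make small. It refers to the worst case over log-densities, so a particular target may gain less in typical states. We do not prove a near-linear total variation mixing time, and the result cannot repair a ladder or kernel $K$ for which infinite swapping is itself slow. Finally, the number 6 in the definition of regularity is dictated by (8). Part (c) shows that some condition on the ladder is needed, but we have not determined whether (a) extends to geometric ladders of larger ratio.
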